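# Asymptotically Densest Packings of Large Balls on the Lie Group SH(2)

Claude

*Autonomous unpublished manuscript*

**Abstract.** Packings of the Lie group SH(2) by equal sub-Riemannian balls are considered. We prove that the largest density of a packing by balls of radius $R$, periodic or not, is $\pi^2/(\sqrt5\,R)+O(R^{-2})$ as $R\to\infty$. Lattices built from the golden ratio $\phi$ attain this value up to the error term. We then show that asymptotically optimal packings crystallize: seen from most centres and suitably rescaled, they converge to a horizontal copy of $\mathbb Z[\phi]$. After a normalization of scale, both results hold for every left-invariant Riemannian or sub-Riemannian metric on SH(2), including Thurston's geometry Sol. For the sub-Riemannian metric and sufficiently large $R$, we also find the lattice quotient of least volume with systole at least $2R$.

## 1 Introduction

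In this work we ask how densely the sub-Riemannian balls of SH(2), the group of motions of the pseudo-Euclidean plane, can be packed. The question comes from the optimal synthesis of Butt, Sachkov and Bhatti [1]. Their cut locus lies in the plane $z=0$, and their formulas show that the distance on it depends only on $x^2-y^2$. This suggests that packings of large balls are governed by the geometry of numbers of an indefinite quadratic form.

The closest earlier work concerns the Riemannian space Sol. Its cut locus was found by Coiculescu and Schwartz [2]. Schwartz [3] placed the area of a large sphere between about $2\pi e^R$ and $20\pi e^R$, and distance estimates appear in [4], [5]. Szirmai [6] studied ball packings in Thurston geometries and noted the lack of results for metric balls in Sol. The packings of Sol in [7] are lattice packings and use translation balls, which are not metric balls. We know of no earlier nontrivial upper bound on the density of arbitrary packings by metric balls, in Sol or in the sub-Riemannian problem.

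We prove that the optimal density satisfies
$$\delta(R)=\frac{\pi^2}{\sqrt5\,R}+O(R^{-2}),\qquad R\to\infty,$$
for each of the normalized metrics (2.1) below. Along the way we show that the volume of a ball is asymptotic to $2\pi^2e^R$.

The constant $\sqrt5$ comes from a planar fact: a set whose nonzero differences $(a,b)$ satisfy $|ab|\ge1$ has density at most $1/\sqrt5$. For lattices this is due to Korkine and Zolotarev [9]. For arbitrary sets we recall it as a result of N. E. Smith, obtained by triangulation in a thesis that we have not consulted (see [8] for this subject). We do not claim it as new, but we prove the quantitative form that we need. The main new step is a decomposition that reduces packings with centres at arbitrary heights to the planar problem, with no loss in the leading constant.

Section 2 states the problem and collects the results that we quote. Section 3 estimates distances and volumes. Section 4 constructs the lattice packings and, for the sub-Riemannian metric and large $R$, finds the smallest quotient. Sections 5 and 6 contain the main results, on the optimal density and on crystallization. Section 7 concludes.

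## 2 Previous Work

### 2.1 Problem Statement

The control system of [1] is $\dot x=u_1\cosh z$, $\dot y=u_1\sinh z$, $\dot z=u_2$. In the coordinates $a=x+y$, $b=x-y$, the group $M=\mathrm{SH}(2)$ has the product
$$(a,b,z)(a',b',z')=(a+e^za',\ b+e^{-z}b',\ z+z')$$
and the identity $q_0=(0,0,0)$. Volume means the bi-invariant measure $da\,db\,dz$. We call $z$ the height.

Fix unit vectors $n_1,n_2\in\mathbb R^2$ with $\kappa=\langle n_1,n_2\rangle\in[0,1]$. Let $d$ be the left-invariant distance defined by
$$\dot a=e^z\langle n_1,u\rangle,\quad \dot b=e^{-z}\langle n_2,u\rangle,\quad \dot z=v,\qquad l=\int\sqrt{|u|^2+v^2}\,dt\to\min,\tag{2.1}$$
where $(u,v)\in\mathbb R^2\times\mathbb R$. The case $\kappa=1$ is the problem of [1], and $\kappa=0$ is Sol.

Up to an automorphism and a constant factor, every left-invariant Riemannian or bracket generating sub-Riemannian metric has this form. Indeed, scaling and conjugation turn a unit normal to the part of the distribution tangent to $\{z=0\}$ into $\partial_z$. A diagonal automorphism then normalizes $n_1,n_2$.

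An *$R$-packing* is a set $X\subset M$ with pairwise distances at least $2R$. Let $V(R)$ be the volume of an open ball of radius $R$. Put $\Omega_T=[-e^{2T},e^{2T})^2\times[-T,T]$. The $R$-neighbourhood of $\partial\Omega_T$ has relative volume tending to zero as $T\to\infty$, so these sets are suitable for measuring density. Define
$$\delta_T(X)=\frac{V(R)\,\#(X\cap\Omega_T)}{\operatorname{vol}\Omega_T},\qquad \delta(R)=\sup_X\ \limsup_{T\to\infty}\delta_T(X).$$
The problem is to find $\delta(R)$. Below, $C$ denotes positive constants that depend only on $\kappa$.

### 2.2 Known Results

Let $K(k),E(k)$ be the complete elliptic integrals and $k'=\sqrt{1-k^2}$. By [1, Section 4], the function $x_5(k)=4E(k)/k'$ increases from $2\pi$ to $+\infty$ on $(0,1)$. For $\kappa=1$ and $q=\pm(x,x,0)$ in our coordinates, the same section gives
$$d(q_0,q)=x\ \text{ if }0<x\le2\pi,\qquad d(q_0,q)=4K(k)\ \text{ if }x=x_5(k).\tag{2.2}$$

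For every $\kappa$, minimizers exist. On each bounded set, $d(q_0,q)$ is at most a constant times $|q|^{1/2}$, by the ball-box theorem [10]. The reflection $(a,b,z)\mapsto(b,a,-z)$, denoted $\varepsilon^3$ in [1], is a volume preserving isometry: apply to $u$ an orthogonal map exchanging $n_1$ and $n_2$.

Regard $\mathbb R^2$ as a ring under coordinatewise multiplication, and set
$$Q(a,b)=ab,\quad g_s=\operatorname{diag}(e^s,e^{-s}),\quad \phi=\tfrac{1+\sqrt5}2,\quad\omega=(\phi,-\phi^{-1}),\quad \Lambda=\mathbb Z+\mathbb Z\omega .$$
The *golden lattice* $\Lambda$ is a subring of covolume $\sqrt5$, invariant under the exchange of coordinates. We have $Q(x+y\omega)=x^2+xy-y^2$, so $|Q|\ge1$ on $\Lambda\setminus\{0\}$. Equality holds exactly at the units $\pm\omega^n$. Hence $g_s\Lambda=\Lambda$ iff $s\in(2\log\phi)\mathbb Z$.

Two further results are used only in Theorem 4.2.

* Every lattice of $M$ meets $\{z=0\}$ in a planar lattice, and its heights form a group $h\mathbb Z$ with $h>0$ [11, Ch. III].
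* Let $\Lambda'$ be a planar lattice with $\nu=\inf_{\Lambda'\setminus0}|Q|>0$. Then either $\Lambda'=\sqrt \nu\,g_s\Lambda$ for some $s$, or $\Lambda'$ has covolume at least $\sqrt8\,\nu$ (Korkine–Zolotarev, Markov; see [9, Ch. II]).

## 3 Distance and Volume

### 3.1 Bounds on the Distance

For two points $p,q$, let $\Delta a,\Delta b,\Delta z$ be the differences of their coordinates. Let $z_+$ and $z_-$ be the larger and the smaller of their heights. Define
$$e^{F(p,q)}=e^{-|\Delta z|}\,(\Delta a^2+e^{2z_+})(\Delta b^2+e^{-2z_-}).$$
The function $F$ is symmetric, left-invariant and nonnegative. For $q=(a,b,z)$ with $z\ge0$,
$$F(q_0,q)=z+\log(1+a^2e^{-2z})+\log(1+b^2).\tag{3.1}$$
The next bound is obtained by joining two hyperbolic geodesics, an idea used for Sol in [4, Proposition 2.8].

**Proposition 3.1.** *For all pairs of points, $d\le F+Ce^{-F/12}$.*

*Proof.* It suffices to consider $q_0$ and $q=(a,b,z)$ with $z\ge0$. Put
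$$\alpha=\tfrac12\log(1+a^2e^{-2z}),\quad\beta=\tfrac12\log(1+b^2),\quad h=\tfrac12(z+\alpha+\beta),\quad q'=(0,b,h-\beta).$$
Then $F=2h+\alpha+\beta\le4h$. The unit speed controls
$$u=\frac{2b\,n_2}{e^t+b^2e^{-t}},\qquad v=\frac{e^t-b^2e^{-t}}{e^t+b^2e^{-t}}$$
generate the following trajectory $q_t$ from $q_0$:
$$a_t=\frac{2\kappa bt}{1+b^2},\qquad b_t=b-\frac{b(1+b^2)}{e^{2t}+b^2},\qquad e^{z_t}=\frac{e^t+b^2e^{-t}}{1+b^2}.$$
Take $t=h+\beta\le3h$ and $\theta=be^{-t}$, so that $|\theta|\le e^{-h}$. Then
$$q'^{-1}q_t=\Big(2\kappa t\theta,\ -\frac{\theta}{1+\theta^2},\ \log(1+\theta^2)\Big).$$
These coordinates are at most $(1+6h)e^{-h}$ in absolute value. The ball-box estimate gives $d(q_0,q')\le h+\beta+Ce^{-h/3}$.

The reflection sends $q^{-1}q'$ to $(0,-ae^{-z},h-\alpha)$. The same argument therefore gives $d(q',q)\le h+\alpha+Ce^{-h/3}$. Add the two bounds. $\square$

If $d\ge r$, then $F\ge r-C$, and a second application of the proposition gives
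$$d\ge r\implies F\ge r-Ce^{-r/12}.\tag{3.2}$$
In particular, for large $R$, two points at distance at least $2R$ satisfy
$$(\Delta a^2+e^{2z_+})(\Delta b^2+e^{-2z_-})\ge(1-e^{-R/8})\,e^{2R+|\Delta z|}.\tag{3.3}$$

**Proposition 3.2.** *Let $q=(a,b,z)$ with $z\ge0$, and let $d=d(q_0,q)$. Then $F(q_0,q)\le d+2e^{d/2-z}$.*

*Proof.* In the upper half-plane, the hyperbolic distance $\rho$ between $(a_1,y_1)$ and $(a_2,y_2)$ satisfies
$$2\cosh\rho=\frac{\Delta a^2+y_1^2+y_2^2}{y_1y_2},\qquad e^{-\rho}\le \frac{y_2}{y_1}.$$
Hence $\Delta a^2+y_1^2\le y_1y_2e^\rho$. The maps $(a,e^z)$ and $(b,e^{-z})$ from $M$ to this half-plane are 1-Lipschitz.

Let $(a',b',z/2)$ divide a minimizer from $q_0$ to $q$ into parts of lengths $d_1,d_2$. Each $d_i$ is at most $d-z/2$. Applying the last inequality to both projections of both parts, we get
$$1+b'^2\le e^{d_1-z/2},\qquad 1+(a-a')^2e^{-2z}\le e^{d_2-z/2},$$
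$$|a'|e^{-z}\le e^{d/2-z},\qquad|b-b'|\le e^{d/2-z}.$$
The function $\log(1+t^2)$ is 1-Lipschitz, so (3.1) gives the claim. $\square$

**Proposition 3.3.** *For every $\kappa$, if $q=(a,b,0)$ and $|ab|\ge x_5(k)^2$, then $d(q_0,q)\ge4K(k)$.*

*Proof.* Take a trajectory from $q_0$ to $q$, and let its heights fill the interval $[c-H,c+H]$. Define $j\in[0,1)$ by $j'=\sqrt{1-j^2}=1/\cosh H$. Then $g(z)=j'\cosh(z-c)$ is at most 1 along the trajectory. The function
$$f_t=\tfrac{j'}2\big(e^{-c}a_t\operatorname{sgn}a+e^{c}b_t\operatorname{sgn}b\big)$$
satisfies $|\dot f_t|\le g(z_t)|u|$, and its final value is at least $j'\sqrt{|ab|}$.

We have $\sqrt{|u|^2+v^2}\ge g|u|+\sqrt{1-g^2}\,|v|$. Since the height returns to zero, almost every height in the interval is attained at least twice. Therefore
$$l\ge j'x_5(k)+2\int_{c-H}^{c+H}\sqrt{1-g^2}\,dz=j'x_5(k)+4\big(K(j)-E(j)\big),$$
where we substituted $g^2=1-j^2\sin^2\psi$, $\psi\in[0,\pi]$. The derivative of the right-hand side in $j$ is $\frac j{j'}(x_5(j)-x_5(k))$. Its minimum is thus attained at $j=k$, and equals $4K(k)$. $\square$

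### 3.2 Volume of Large Balls

**Proposition 3.4.** *As $R\to\infty$, $V(R)=2\pi^2e^R+O(e^{11R/12})$.*

*Proof.* By the reflection, half of the volume lies in $z\ge0$. The substitution $s=ae^{-z}$ gives
$$\operatorname{vol}\{z\ge0,\ F(q_0,\cdot)<r\}=\iint\Big(\frac{e^r}{(1+s^2)(1+b^2)}-1\Big)_+ds\,db=\pi^2e^r+O(e^{2r/3}),$$
because $t-t^{2/3}\le(t-1)_+\le t$. Together with (3.2), this proves the lower bound.

In the part of the ball with $z\ge3R/4$, Proposition 3.2 gives $F<R+2e^{-R/4}$. So this part has volume at most $\pi^2e^R+O(e^{3R/4})$.

For $0\le z\le3R/4$ we argue as in [4]. A trajectory of length less than $R$ from $q_0$ to $(a,b,z)$ satisfies
$$2(z_{\max}-z_{\min})\le R+z,\qquad |a|\le Re^{z_{\max}},\qquad|b|\le Re^{-z_{\min}}.$$
Thus $|ab|\le R^2e^{7R/8}$ and $|a|,|b|\le Re^R$. This part has volume $O(R^4e^{7R/8})$. $\square$

## 4 Lower Bound on Packing Density

For $R>\pi$, define $k$ by $2K(k)=R$, and put
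$$\mu(R)=x_5(k)^2,\qquad h(R)=2\log\phi\,\Big\lceil \frac R{\log\phi}\Big\rceil,\qquad \Gamma_R=\sqrt{\mu(R)}\,\Lambda\times h(R)\mathbb Z .$$
Since $g_{h(R)}\Lambda=\Lambda$, the set $\Gamma_R$ is a lattice of $M$. As $k\to1$, both $K-\log(4/k')$ and $E-1$ are $O(k'^2|\log k'|)$. Hence $\mu(R)=e^R+O(R)$.

**Proposition 4.1.** *The lattice $\Gamma_R$ is an $R$-packing of density $\pi^2/(\sqrt5R)+O(R^{-2})$.*

*Proof.* A nontrivial element has either $|z|\ge2R$, or $z=0$ and $|ab|\ge\mu(R)$. Its distance from $q_0$ is at least $2R$, by $d\ge|z|$ in the first case and by Proposition 3.3 in the second. The density is $V(R)/(\sqrt5\,\mu(R)h(R))$, and Proposition 3.4 applies. $\square$

The *systole* of $\Gamma\backslash M$ is the least length of a noncontractible loop. It equals the infimum of $d(q_0,\gamma)$ over all conjugates $\gamma$ in $M$ of nontrivial elements of $\Gamma$.

**Theorem 4.2.** *Let $\kappa=1$ and let $R$ be sufficiently large. If $\Gamma\subset M$ is a lattice and $\Gamma\backslash M$ has systole at least $2R$, then*
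$$\operatorname{vol}(\Gamma\backslash M)\ge\sqrt5\,\mu(R)h(R).$$
*Equality is attained precisely by the conjugates of $\Gamma_R$.*

*Proof.* Conjugation preserves heights and acts on $\{z=0\}$ by the maps $g_s$, which preserve $Q$. The previous proof therefore shows that the systole for $\Gamma_R$ is at least $2R$.

An element of height $h\ne0$ is conjugate to $(0,0,h)$. So we may assume that $\Gamma=\Lambda'\times h\mathbb Z$, with $g_h\Lambda'=\Lambda'$ and $h\ge2R$. For $\lambda\in\Lambda'$, formula (3.1) gives
$$\inf_sF\big(q_0,(g_s\lambda,0)\big)=2\log(1+|Q(\lambda)|).$$
By (3.2), $\nu=\inf_{\Lambda'\setminus0}|Q|\ge(1-o(1))e^R$.

If $\Lambda'$ has covolume at least $\sqrt8\,\nu$, then $\operatorname{vol}(\Gamma\backslash M)\ge(\sqrt8-o(1))\,2Re^R$. For large $R$ this exceeds the stated value.

Otherwise $\Lambda'=\sqrt \nu\,g_s\Lambda$. Then $h$ is a multiple of $2\log\phi$, so $h\ge h(R)$. Moreover, $\Gamma$ contains a conjugate of $(\sqrt \nu,\sqrt \nu,0)$, so $\nu\ge\mu(R)$ by (2.2). This gives the inequality and the case of equality. $\square$

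## 5 Upper Bound on Packing Density

The proof has three steps.

1. We bound the number of points with $|Q|\ge1$ on differences in a planar box, that is, a rectangle with sides parallel to the axes.
2. We divide a slab of thickness almost $2R$ into vertical columns over boxes. In each column, the projected centres satisfy the planar condition after rescaling.
3. We average over the position of the slab.

The shapes of the boxes in step 2 depend on the packing. The reason is that (3.3) controls $|\Delta a\,\Delta b|$ only in a range of aspect ratios that depends on the heights of the centres.

### 5.1 Admissible Sets in the Plane

Call $Y\subset\mathbb R^2$ *admissible* if $|Q(P-P')|\ge1$ for all distinct $P,P'\in Y$. An *ear* is a triangle with vertices in $Y$ on whose sides $Q$ takes both signs. Equivalently, $b$ is not monotone when the vertices are ordered by $a$.

If $Q_1,Q_2,Q_3$ are the values of $Q$ on the sides of a triangle of area $S$, then $4S^2=\sum Q_i^2-2\sum_{i<j}Q_iQ_j$. For an ear, let $r,s$ be the absolute values of the two $Q_i$ of equal sign, and let $t$ be that of the third. Then
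$$4S^2=(r-s)^2+t^2+2t(r+s)\ge5,\tag{5.1}$$
with equality iff $r=s=t=1$.

For finite $Y$, let $\operatorname{ex}(Y)\ge0$ be the sum of $S-\sqrt5/2$ over the ears formed by three consecutive points of $Y$, in the order of $a$.

**Lemma 5.1.** *If an admissible set $Y$ lies in a box of area $A$, then*
$$\sqrt5\,\#Y+\operatorname{ex}(Y)\le A+\sqrt5\,(\sqrt{2A}+1).$$

*Proof.* Join the points in the order of $a$ by a polygonal graph. Delete its interior local minima one at a time, each time joining the two adjacent vertices, until none remains. Each deletion raises the graph and sweeps out an ear. Start with the minima of the original graph. No two of these are adjacent, so their ears consist of consecutive points of $Y$.

The final graph has no interior local minimum, so the variation of $b$ along it is at most twice the vertical side of the box. Its number of edges is therefore at most $\sum\sqrt{|\Delta a\,\Delta b|}\le\sqrt{2A}$. Thus at least $\#Y-1-\sqrt{2A}$ ears have been swept out.

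Repeat the procedure with local maxima, starting again from the original graph. All the ears obtained lie in the box and have disjoint interiors. Add their areas and use (5.1). $\square$

### 5.2 Decomposition of a Slab

Let $R$ be large, let $T\ge R$, and let $X$ be an $R$-packing. For $z_0\in\mathbb R$, define the *depth* of a centre $p=(a_p,b_p,z_p)$ by
$$m_p=\tfrac18\,(R-|z_p-z_0|).$$
For a half-open box $B$ with sides $w_1,w_2$ in the directions $a,b$, put
$$A(B)=w_1w_2e^{-R},\qquad X_B=\{p\in X\cap\Omega_T\mid m_p\ge3,\ (a_p,b_p)\in B\}.$$
Call $B$ *wide* if
$$w_1\ge e^{z_p+3m_p}\quad\text{and}\quad w_2\ge e^{-z_p+3m_p}\quad\text{for all }p\in X_B.\tag{5.2}$$

Let $B$ be wide, let $A=A(B)$, and let $p,q\in X_B$ be distinct. With $m=\min(m_p,m_q)$ we have $e^{2z_+}\le w_1^2e^{-6m}$ and $e^{-2z_-}\le w_2^2e^{-6m}$. Expanding (3.3) gives
$$e^{-2R}(\Delta a\,\Delta b)^2+3A^2e^{-6m}\ge(1-e^{-R/8})\,e^{|\Delta z|}.\tag{5.3}$$
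The left-hand side is at most $4A^2$, so
$$e^{|\Delta z|}\le8A^2.\tag{5.4}$$

**Lemma 5.2.** *A wide box with $A>1$ can be bisected into two wide boxes.*

*Proof.* Suppose that neither side can be halved. Then there are $p,q\in X_B$ with
$$w_1<2e^{z_p+3m_p},\qquad w_2<2e^{-z_q+3m_q}.$$
The definition of depth gives $|\Delta z|\le2R-8(m_p+m_q)$. Hence
$$A<4e^{|\Delta z|+3m_p+3m_q-R}\le4e^{|\Delta z|/2-m_p-m_q}\le4e^{-6}e^{|\Delta z|/2}.$$
This contradicts (5.4) if $p\ne q$, and it contradicts $A>1$ if $p=q$. $\square$

**Proposition 5.3.** *The square $[-e^{2T},e^{2T})^2$ has a finite partition into wide boxes $B$ with the following properties, where $A=A(B)$.*

1. *For $p\in X_B$, we have $\frac12e^{m_p}<A\le e^{2m_p}$.*
2. *For distinct $p,q\in X_B$, we have $e^{-2R}(\Delta a\,\Delta b)^2\ge(1-4/A)\,e^{|\Delta z|}$.*
3. *For $p\in X_B$, the ratio $r(p,z_0)=A/(\sqrt5\,\#X_B)$ is at least $1-Ce^{-m_p/2}$.*

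*Proof.* Call $B$ terminal if $X_B$ is empty or if $A\le e^{m_p}$ for some $p\in X_B$. The initial square is wide because $T\ge R$, and it is terminal only if its set $X_B$ is empty. Bisect nonterminal boxes by Lemma 5.2, halving $w_1$ whenever both halves stay wide. The areas halve, so the process stops.

(1) Let $B$ be a terminal box with $X_B\ne\emptyset$. Its parent is not terminal, so $2A>e^{m_p}$ for all $p\in X_B$. In particular $A>10$.

Let $m_*$ be the largest depth in $X_B$, so that $A\le e^{m_*}\le e^{R/8}$. By (5.4), heights in $X_B$ differ by at most $2m_*+\log8$. Thus $m_p\ge\frac34m_*-\frac13$. As $m_p\ge3$, we get $m_*\le2m_p$.

(2) We have $e^{-6m}\le A^{-3}$ and $e^{-R/8}\le1/A$. Insert these bounds in (5.3).

(3) By (2), the projection of $X_B$ to the plane is injective, and it becomes admissible after multiplication by $(1-4/A)^{-1/4}e^{-R/2}$. It then lies in a box of area at most $A+4$. Lemma 5.1 gives $\sqrt5\,\#X_B\le A+C\sqrt A$. Now use (1). $\square$

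### 5.3 Optimal Density

**Theorem 5.4.** *For every $\kappa\in[0,1]$,*
$$\delta(R)=\frac{\pi^2}{\sqrt5\,R}+O(R^{-2})\qquad\text{as }R\to\infty.$$

*Proof.* The lower bound is Proposition 4.1. For the upper bound, let $N=\#(X\cap\Omega_T)>0$. For each $z_0$, summation over the boxes of Proposition 5.3 gives
$$\sum_{p\in X\cap\Omega_T,\ m_p\ge3}r(p,z_0)\le\frac{4e^{4T-R}}{\sqrt5}.$$
The left-hand side is piecewise constant in $z_0$ and vanishes for $|z_0|>T+R$.

Choose $p$ uniformly in $X\cap\Omega_T$, and then choose $z_0$ uniformly subject to $|z_0-z_p|\le R-24$. The integral of the left-hand side over $z_0$ equals $N(2R-48)\,\mathbb E r$. Therefore
$$\delta_T(X)\,\mathbb E r\le\Big(1+\frac RT\Big)\frac{V(R)\,e^{-R}}{\sqrt5\,(2R-48)}.\tag{5.5}$$
The depth $m_p$ is uniformly distributed on $[3,R/8]$, so $\mathbb Er\ge1-C/R$ by Proposition 5.3(3). Let $T\to\infty$ and apply Proposition 3.4. $\square$

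*Remark.* The bound on $\delta_T(X)$ is uniform in $X$, so it holds for all left translates of a packing. By averaging, it also bounds the covered fraction of a lattice quotient for a periodic packing. In the same way it bounds the density of an invariant random packing, as considered in [12].

## 6 Structure of Asymptotically Optimal Packings

Call two closed sets in a Euclidean space *$\epsilon$-close* if each point of either set with norm at most $1/\epsilon$ is within $\epsilon$ of the other set. A sequence of sets *converges* if it is eventually $\epsilon$-close to its limit for every $\epsilon>0$. Points of an admissible set are at least $\sqrt2$ apart. Hence the admissible sets, including the empty set, form a compact metrizable space.

### 6.1 Rigidity in the Plane

**Lemma 6.1.** *Let $Y$ be a random admissible set whose law is translation invariant and which has on average $1/\sqrt5$ points per unit area. Then almost surely $Y$ is a translate of $g_s\Lambda$ for some $|s|\le1$.*

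*Proof.* (1) Call a finite subset of $Y$ *isolated* if its closed bounding box contains no other point of $Y$. We show that $|Q|=1$ on all sides of every isolated ear.

Place $j$ translates of a half-open box $B$ side by side in the direction $a$. Apply Lemma 5.1 to their union and take expectations. The leading terms cancel, and $\operatorname{ex}$ is superadditive over these translates. Hence $j\,\mathbb E\operatorname{ex}(Y\cap B)=O(\sqrt j)$. So almost surely $\operatorname{ex}(Y\cap B)=0$ for all rational boxes $B$. Every isolated ear has the form $Y\cap B$ for such a box, and (5.1) gives the claim.

Lemma 5.1 also shows that a box of area $A$ meets $Y$ with probability at least $A/(A+\sqrt{10A}+\sqrt5)$. Thus almost surely $Y$ meets every half-strip parallel to an axis. Fix a realization with both properties.

(2) Call $P,P'$ *neighbours* if they form an isolated pair. Push any side of their bounding box outward until it meets a third point $P''$. The result is an isolated ear, so $e=P'-P$ satisfies $|Q(e)|=1$. Attach to the pair the affine lattice $P+e\Lambda$. Multiplying $e$ by a unit of $\Lambda$ shows that this is a translate of $g_s\Lambda$ with $|s|\le1$.

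Any two vertices of an isolated ear $P,P',P''$ are neighbours. For $w=(P''-P)/e$, the numbers $Q(w)$ and $Q(w-1)$ are $\pm1$ and are not both $+1$. So the coordinates of $w$ are the two roots of $t^2-3t+1$ or of $t^2\pm t-1$. Thus $w$ and $w-1$ are units of $\Lambda$, and the three sides carry the same affine lattice.

(3) Fix $P\in Y$. Its neighbours in one quadrant at $P$ form a staircase, with finitely many of them between any two. Two successive ones form an isolated ear with $P$. Indeed, a further point in the bounding box would yield a neighbour of $P$ between them. Adjacent quadrants are linked by the ears of step (2), obtained by pushing a side through $P$. Hence all pairs of neighbours containing $P$ carry the same lattice.

Any two points of $Y$ are joined by a chain of neighbours, by induction on the number of points in their bounding box. So $Y$ lies in a single affine lattice of covolume $\sqrt5$. This lattice depends equivariantly on $Y$ and has the same mean number of points per unit area as $Y$. Therefore the two coincide almost surely. $\square$

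**Lemma 6.2.** *Let $Y_n$ be admissible sets in axis-parallel squares of area $A_n\to\infty$, with $\#Y_n/A_n\to1/\sqrt5$. Let $\mathcal U$ be an open neighbourhood of $\Lambda$ in the space of admissible sets. Then the proportion of $P\in Y_n$ such that $g_s(Y_n-P)\in\mathcal U$ for some $|s|\le1$ tends to 1.*

*Proof.* Call a point of an admissible set bad if no such $s$ exists. Suppose that, along a subsequence, the proportion of bad points stays above a positive constant.

Let $U_n$ be uniform in the $n$-th square, and pass to a limit in law of $Y_n-U_n$. The limit is translation invariant. By uniform separation it has on average $1/\sqrt5$ points per unit area.

The sets with a bad point in $[0,1]^2$ form a closed family. Its probability for $Y_n-U_n$ is bounded below, so it has positive probability in the limit. This contradicts Lemma 6.1. $\square$

### 6.2 Crystallization in SH(2)

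For an $R$-packing $X$, a centre $p$ and $s\in\mathbb R$, define the rescaled view from $p$ by
$$X_{p,s}=\{(e^{-R/2-s}a,\ e^{-R/2+s}b,\ z)\mid(a,b,z)\in p^{-1}X\}.$$
Heights are not rescaled.

**Theorem 6.3.** *Fix $\kappa\in[0,1]$. Let $X_n$ be $R_n$-packings with*
$$R_n\to\infty,\qquad T_n/R_n\to\infty,\qquad R_n\,\delta_{T_n}(X_n)\to\pi^2/\sqrt5.$$
*Then for each $\epsilon>0$, the proportion of centres $p\in X_n\cap\Omega_{T_n}$ with the following property tends to 1: for some $|s|\le R_n/2$, the set $(X_n)_{p,s}$ is $\epsilon$-close to $\Lambda\times\{0\}$.*

*Proof.* We drop the index $n$. Choose $(p,z_0)$ at random as in the proof of Theorem 5.4, and let $B$ be the box of $p$. By (5.5), $\mathbb Er\le1+o(1)$. So the nonnegative variable $r-1+Ce^{-m_p/2}$ has mean $o(1)$. It follows that $r\to1$, $m_p\to\infty$ and $A(B)\to\infty$ in probability.

Put $e^{2\sigma}=w_1/w_2$. Let $Y$ be the image of the projection of $X_B$ under the map $(1-4/A)^{-1/4}e^{-R/2}g_{-\sigma}$, and let $P\in Y$ correspond to $p$. The set $Y$ is admissible and lies in a square of area $A+O(1)$. Given $z_0$ and $B$, the point $P$ is uniform in $Y$.

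By Lemma 6.2 and a diagonal argument, there are events of probability tending to 1 on which, uniformly,
$$m_p\to\infty,\qquad g_{s'}(Y-P)\to\Lambda\quad\text{for suitable }|s'|\le1 .$$
Take any sequence of pairs $(p,z_0)$ from these events, and put $s=\sigma-z_p-s'$. By (5.2) and Proposition 5.3(1),
$$|s|\le R/2-3m_p+\tfrac12\log A+1\le R/2-m_p.\tag{6.1}$$
Since $p$ was chosen uniformly, it suffices to prove that $X_{p,s}\to\Lambda\times\{0\}$ along each such sequence.

For every $\lambda\in\Lambda$ there are points $c_\lambda\in X_{p,s}$, coming from $X_B$, whose projections tend to $\lambda$. We take $c_0=(0,0,0)$. If $\lambda-\lambda'\in\{\pm1,\pm\omega\}$, then $|Q(\lambda-\lambda')|=1$. Proposition 5.3(2) then forces the difference of the heights of $c_\lambda$ and $c_{\lambda'}$ to tend to zero. These steps generate $\Lambda$, so $c_\lambda\to(\lambda,0)$ for all $\lambda$.

It remains to exclude other limit points. Suppose that points $c\in X_{p,s}$ converge along a subsequence to $(P',z')$. Choose $\lambda\in\Lambda$ with $P'-\lambda=x+y\omega$ and $|x|,|y|\le\frac12$. Then $|Q(P'-\lambda)|\le\frac34$. If $c\ne c_\lambda$, inequality (3.3) in the rescaled coordinates gives
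$$(\Delta a^2+e^{2z_+-R-2s})(\Delta b^2+e^{-2z_--R+2s})\ge1-e^{-R/8}.$$
By (6.1), the left-hand side tends to $Q(P'-\lambda)^2<1$. Hence $c=c_\lambda$ eventually, and $(P',z')=(\lambda,0)$. $\square$

## 7 Conclusion

The packing problem for large balls on SH(2) was reduced to a planar problem for the form $x^2-y^2$. For each metric (2.1), the optimal density is $\pi^2/(\sqrt5R)+O(R^{-2})$ as $R\to\infty$. Near most of their centres, asymptotically optimal packings approach a single horizontal golden lattice after rescaling. For the sub-Riemannian metric and large $R$, the distances computed in [1] also determine exactly the smallest lattice quotient with systole at least $2R$. We have not determined the term of order $R^{-2}$ in $\delta(R)$, or the optimal density at any fixed radius.
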